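# From Pareto Regret to Core Regret in Multi-Objective Generalized Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study generalized linear bandits with $m$ objectives and a fixed compact arm set in $\mathbb R^d$, for which Lu et al. [2019] proved an $\tilde O(d\sqrt T)$ Pareto regret bound. Under their assumptions, we bound a larger quantity, the *core regret*. It measures how much any coalition of objectives could gain by taking over its proportional share of the rounds and receiving floor values in the others. Sublinear core regret requires both efficiency and proportional fairness to the objectives, whereas zero Pareto regret is compatible with linear core regret.

If the floors are known lower bounds on the mean rewards, our algorithm has core regret $\tilde O(d\sqrt T)$, with logarithmic dependence on $m$. If the floors are the unknown worst means, the same rate holds for coalitions of at most $m/2$ objectives, and a second tuning gives $\tilde O(d\sqrt{mT})$ for all coalitions. For canonical models, we also remove the minimum link slope from the leading term. For logit models with floors in $[0,1/k]$, a coalition with share $1/k$ has leading term $\tilde O(d\sqrt{T/k})$. This is optimal up to logarithms when $d\ge 2k+2$, the coefficient norms are $O(\log 2k)$, and $T$ is large.

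## 1 Introduction

In a bandit problem, a learner pulls one arm per round and sees the reward of that arm only. When the reward has several coordinates, performance is usually measured by the Pareto regret, which adds up the distances of the pulled arms from the Pareto front [Drugan and Nowé, 2013]. Lu et al. [2019] let each coordinate follow a generalized linear model (GLM). Their algorithm, MOGLB-UCB, has Pareto regret $\tilde O(d\sqrt T/\kappa)$, where $\kappa$ is the smallest slope of the link functions. It was also designed to be fair, but their theorem does not address fairness.

The dependence on $d$ and $T$ is optimal up to logarithms. The factor $1/\kappa$ can be moved to a lower-order term by running a recent single-objective algorithm on one coordinate [Lee et al., 2024; Zhang et al., 2025]. That this shortcut works shows how little the Pareto regret demands.

For example, take three arms with mean rewards $(0.9,0.1)$, $(0.1,0.9)$ and $(0.7,0.7)$. Every policy has zero Pareto regret. Yet optimizing the first objective leaves the second at its worst value. Pulling the three arms equally often, the behavior MOGLB-UCB aims at, loses $2T/15$ in *both* objectives against the third arm. Letting the objectives take turns loses $T/5$ in both.

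We therefore bound a stronger criterion, based on the *core* from cooperative game theory. Each set $S$ of objectives is entitled to a fraction $|S|/m$ of the rounds. The core regret is the largest amount by which some $S$ could improve the total reward of all its members, using its own rounds and receiving floor values in the others. It is at least the Pareto regret, and it is linear in $T$ for all three policies above. Our results are as follows.

- **A stronger conclusion at the same rate.** With known floors, which the model always supplies, the bound of Lu et al. holds for the core regret up to a factor of three and a dimension-free additive term.
- **Unknown floors.** When each floor is the objective's true worst mean, the same bound holds for coalitions with $|S|\le m/2$. A quadratic exploration bonus covers all coalitions at the cost of a factor $O(\sqrt m)$.
- **Sharper rates.** For canonical GLMs, $\kappa$ enters only a lower-order term. For nonnegative rewards and small floors, the leading term also shrinks with the coalition's share. We prove a matching lower bound for logit models.

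To our knowledge, these are the first $\sqrt T$ bounds for this cumulative criterion. Our fairness guarantee concerns objectives. We do not pull Pareto optimal arms equally often, since the example shows that doing so can cause linear core regret.

## 2 Related Work

We review three lines of research.

### 2.1 Generalized Linear Bandits

The rate $d\sqrt T$ is optimal for linear bandits [Dani et al., 2008]. Filippi et al. [2010] introduced the generalized linear case, and Jun et al. [2017] gave an online estimator for it. For self-concordant models, regret $\tilde O(d\sqrt{\mu'_*T}+d^2/\kappa)$ is attainable, where $\mu'_*$ is the slope at the best arm [Lee et al., 2024]. Zhang et al. [2025] attain this with one-pass updates, and Kim et al. [2026] treat heteroskedastic and corrupted rewards. We use the estimators of Lu et al. and Zhang et al. without change.

### 2.2 Multi-Objective Bandits

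Xu and Klabjan [2023] compare cumulative reward vectors with those of fixed arms. Park et al. [2025] compare each pulled arm with mixtures of arms and obtain $\tilde O(d^{3/2}\sqrt T)$ regret for linear Thompson sampling. Guan and Xu [2026] give gap-dependent Pareto regret bounds for finitely many arms, and Xu [2026] studies balanced sampling of the front. These regret notions concern improvements in all objectives at once, and do not protect subsets of objectives.

### 2.3 Fair Collective Decisions

The core and its relation to market equilibria are classical [Aumann, 1961; Foley, 1970]. For known utilities, the lottery maximizing the product of utilities is proportionally fair in the sense of Kelly [1997] and lies in the core [Fain et al., 2016; Aziz et al., 2019]. Our analysis starts from the first-order condition behind this fact.

The closest algorithms are those of Hossain et al. [2021] and Jones et al. [2023], who maximize optimistic versions of this product in finite-armed bandits and bound the regret in the product. Such a bound does not imply ours. With arms $(1,0)$ and $(0,1)$, biasing the even lottery by $\epsilon$ costs $\epsilon^2$ in the product but $\epsilon$ in the core. Thus $\sqrt T$ product regret permits $T^{3/4}$ core regret. For the geometric mean of $m\ge2$ utilities, the optimal regret grows as $T^{1-1/m}$ [Zhang et al., 2024].

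Caiata et al. [2026] give each agent an equal share of the decisions and relate this rule to a core notion. Jagadeesan et al. [2021] use optimism to bound the per-round instability of matchings. Per-round stability does not suffice here, because an average of efficient outcomes can be inefficient.

## 3 Multi-Objective Generalized Linear Bandits

This section sets out the notation, the model, the algorithm and its guarantees.

### 3.1 Notation

We write $[n]=\{1,\dots,n\}$, $(a)_+=\max(a,0)$ and $\|x\|_A=\sqrt{x^\top Ax}$. A *lottery* $p$ is a finitely supported distribution on the arms. For a function $h$ on the arms, $h(p)$ denotes $\mathbb E_{x\sim p}h(x)$. In particular, $h^2(p)=\mathbb E_{x\sim p}h(x)^2$.

### 3.2 Learning Model

#### Problem Formulation

The arm set $\mathcal X\subset\mathbb R^d$ is compact. In round $t$, the learner pulls $x_t\in\mathcal X$ and observes $y_t\in\mathbb R^m$. Given the past and $x_t$, the coordinate $y_t^i$ has mean
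$$f_i(x_t):=\mu_i(\theta_i^\top x_t),$$
where the link $\mu_i$ is known and $\theta_i$ is unknown. The coordinates may be dependent. We keep the assumptions of Lu et al. [2019].

**Assumption 1.** $\|\theta_i\|\le D$ for all $i$, and $\|x\|\le1$ for all $x\in\mathcal X$.

**Assumption 2.** On $[-D,D]$, each $\mu_i$ is $L$-Lipschitz and $|\mu_i|\le U$. On $(-D,D)$, it is continuously differentiable with $\mu_i'\ge\kappa>0$.

**Assumption 3.** $|y_t^i|\le R$ almost surely.

The model is *canonical* if $y_t^i$ has conditional density proportional to $\exp(y\,\theta_i^\top x_t/\tau_i)$ with respect to a fixed measure on $[-R,R]$, for a known $\tau_i>0$. The logit model is an example.

#### Performance Metric

**Definition 1 (Pareto regret).** The gap of an arm is $\Delta x=\max_{x'\in\mathcal X}\min_{i\in[m]}(f_i(x')-f_i(x))$, and $PR(T)=\sum_{t=1}^T\Delta x_t$.

This is equivalent to the definition used by Lu et al. Next, a *floor* for objective $i$ is a number $\ell_i\le\min_xf_i(x)$. We consider two cases.

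- *Given floors* are known to the learner. The choice $\ell_i=\mu_i(-D)$ is always available, as is $\ell_i=0$ for nonnegative rewards.
- *Exact floors* are $\ell_i=\min_xf_i(x)$, and are not known to the learner.

**Definition 2 (Core regret).** For a nonempty $S\subseteq[m]$, let $\sigma=|S|/m$. The shortfall of $i\in S$ against a lottery $q$ is
$$G_i(S,q)=\sum_{t=1}^T\big(\sigma f_i(q)+(1-\sigma)\ell_i-f_i(x_t)\big).$$
We set
$$CR_S(T)=\sup_q\min_{i\in S}G_i(S,q),\qquad CR(T)=\max_S CR_S(T).$$

Both $S$ and $q$ are chosen in hindsight. Exact floors give the most demanding version. There, $\sigma f_i(q)+(1-\sigma)\ell_i$ is what the coalition can secure for $i$ however the other rounds are played.

**Proposition 1.** *For any floors and any sequence of arms, $PR(T)\le CR_{[m]}(T)\le CR(T)$.*

*Proof.* Let $x_t'$ attain the maximum in $\Delta x_t$, and let $q$ be the empirical distribution of $x'_1,\dots,x'_T$. For every $i$, we have $G_i([m],q)=\sum_t(f_i(x'_t)-f_i(x_t))\ge\sum_t\Delta x_t$. ∎

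### 3.3 Algorithm

Before round $t$, an estimator supplies $\hat\theta_{t,i}$ and a continuous width $w_{t,i}(x)\ge0$. Writing $\Pi$ for clipping to $[-D,D]$, we define
$$\bar f_{t,i}(x)=\mu_i\big(\Pi[\hat\theta_{t,i}^\top x+w_{t,i}(x)]\big),\qquad \underline f_{t,i}(x)=\mu_i\big(\Pi[\hat\theta_{t,i}^\top x-w_{t,i}(x)]\big),$$
and $c_{t,i}=\bar f_{t,i}-\underline f_{t,i}\in[0,2U]$.

**Algorithm 1 (Core-UCB).** The input is $\eta\ge0$. For $t=1,2,\dots$:

1. Set $b_{t,i}=\ell_i$ for given floors, and $b_{t,i}=\min_x\bar f_{t,i}(x)$ for exact floors.
2. Form the scores $s_{t,i}(x)=(\bar f_{t,i}(x)-b_{t,i})_++\eta\,c_{t,i}(x)^2+U/t^2$.
3. Choose a lottery $p_t$ maximizing $\sum_{i=1}^m\log s_{t,i}(p)$.
4. Pull $x_t\sim p_t$, observe $y_t$, and update the estimator.

The score vectors form a compact subset of the positive orthant, so a maximizer exists in Step 3. For finite $\mathcal X$, this step is a concave maximization over a simplex, which we assume is solved exactly.

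The quadratic bonus is used only for exact floors. It pays for information about arms that may be very bad for some objective. Trading reward against squared estimation error in this way is in the spirit of Foster and Rakhlin [2020].

Our default estimator is the online Newton step of Lu et al. Let $\lambda=\max(1,\kappa/2)$ and $Z_t=\lambda I+\frac\kappa2\sum_{s<t}x_sx_s^\top$. Starting from $\hat\theta_{1,i}=0$, set
$$\hat\theta_{t+1,i}=\arg\min_{\|\theta\|\le D}\ \tfrac12\|\theta-\hat\theta_{t,i}\|_{Z_{t+1}}^2+\big(\mu_i(\hat\theta_{t,i}^\top x_t)-y_t^i\big)\theta^\top x_t .$$
For $\delta\in(0,1)$, the width is $w_{t,i}(x)=\sqrt{\gamma_t}\,\|x\|_{Z_t^{-1}}$, where $\Lambda_t=d\log(1+\frac{\kappa t}{2\lambda d})$ and
$$\gamma_t=\frac{16(R+U)^2}{\kappa}\log\Big(\frac{3m}{\delta}\sqrt{1+4D^2t}\Big)+\frac{2(R+U)^2}{\kappa}\Lambda_t+\lambda D^2+\frac\kappa2 .$$

### 3.4 Theoretical Guarantees

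We first show that a coalition is charged only for the overestimation of its own members. Define
$$\mathcal E_i=2U+\sum_{t=1}^T\big(\bar f_{t,i}(p_t)+\eta\,c_{t,i}^2(p_t)-f_i(x_t)\big).$$
Let $\pi_S=0$ if the floors are given or $|S|\le m/2$. Otherwise let $\pi_S=m/(4\eta)$, which is infinite when $\eta=0$.

**Theorem 1.** *Suppose $\underline f_{t,i}\le f_i\le\bar f_{t,i}$ on $\mathcal X$ for all $i$ and all $t\le T$. Let $S$ and $q$ satisfy $\min_{i\in S}G_i(S,q)>0$. Then $v_i:=\sigma(f_i(q)-\ell_i)$ is positive for all $i\in S$, and*
$$\min_{i\in S}G_i(S,q)\le\frac{\sum_{i\in S}\mathcal E_i/v_i}{\sum_{i\in S}1/v_i}+\pi_ST. \tag{1}$$

This statement is deterministic, and its proof uses no property of GLMs. It leads to our main result. Put
$$\iota=\log\frac{3m}\delta,\qquad E=\frac{16L^2\gamma_T\Lambda_T}{\kappa},\qquad\Gamma=E+4U^2\iota .$$

**Theorem 2.** *Under Assumptions 1–3, with probability at least $1-\delta$, Algorithm 1 with the default estimator satisfies*
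$$CR_S(T)\le3\sqrt{\Gamma T}+2\eta\Gamma+\pi_ST\quad\text{for all }S, \tag{2}$$
*and $PR(T)\le\sqrt{ET}+\eta E$. In particular:*

1. *For given floors and $\eta=0$, $CR(T)\le3\sqrt{\Gamma T}$.*
2. *For exact floors and $\eta=0$, $CR_S(T)\le3\sqrt{\Gamma T}$ whenever $|S|\le m/2$.*
3. *For exact floors and $\eta=\sqrt{mT/(8\Gamma)}$, $CR(T)\le(3+\sqrt{2m})\sqrt{\Gamma T}$.*

**Remark.** The quantity $\sqrt{ET}$ is the bound in Theorem 2 of Lu et al., at confidence $\delta/3$ and with the log-determinant bounded by their Corollary 1. Since $\sqrt{\Gamma T}\le\sqrt{ET}+2U\sqrt{T\iota}$, part 1 extends their bound from $PR$ to all $2^m-1$ coalitions at once. For exact floors, the choice $\eta=\sqrt{T/\Gamma}$ keeps $O(\sqrt{\Gamma T})$ for $PR$ and for $|S|\le m/2$, and gives $O(m\sqrt{\Gamma T})$ for the other coalitions.

Next, we remove $\kappa$ from the leading term. From here on, $\tilde O$ hides logarithmic factors and factors polynomial in $D,L,R,U$ and $\max_i\tau_i^{\pm1}$. For nonnegative rewards, let
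$$\mathrm{HM}_S=\frac{|S|}{\sum_{i\in S}1/\max_xf_i(x)}$$
be the harmonic mean of the members' best mean rewards.

**Theorem 3.** *Let the model be canonical and satisfy Assumptions 1–3. Run Algorithm 1 with the estimator and warm-up of Section 4.3, which use the horizon $T$. Each of the following holds with probability at least $1-\delta$.*

1. *With $\eta=0$, every $S$ with $\pi_S=0$ has $CR_S(T)=\tilde O(d\sqrt T+d^2/\kappa)$.*
2. *For exact floors and $\eta$ as in Section 4.3, $CR(T)=\tilde O(d\sqrt{mT}+d^2/\kappa)$.*
3. *If rewards lie in $[0,R]$, the floors are nonnegative and $\eta=0$, then every $S$ with $\pi_S=0$ has*
$$CR_S(T)=\tilde O\Big(d\sqrt{\big(\sigma\,\mathrm{HM}_S+\max_{i\in S}\ell_i\big)T}+\frac{d^2}\kappa\Big).$$

**Remark.** With given floors, part 1 attains for the core regret the worst-case rate that single-objective algorithms attain for the Pareto regret. With zero floors, part 3 also gives
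$$PR(T)=\tilde O\big(d\sqrt{\mathrm{HM}_{[m]}T}+d^2/\kappa\big).$$
If an unknown half of the objectives have means at most $\epsilon$, the leading term is $d\sqrt{\epsilon T}$. This bound and the slope-dependent bound for a preselected objective are not comparable on every instance.

Finally, the dependence on the share cannot be improved.

**Theorem 4.** *Let $k$ divide $m$, $d\ge2k+2$ and $T\ge kd^2$. There is a family of logit instances with $D=O(\log 2k)$ and $\kappa=\Omega(k^{-3})$, sharing one arm set and one exact floor $\ell\le1/k$, such that every learner has*
$$\mathbb E\Big[\max_{|S|=m/k}CR_S(T)\Big]\ge\frac{d}{120}\sqrt{\frac Tk}$$
*on one of them. This holds even if $\ell$ is revealed to the learner.*

On this family, part 3 of Theorem 3 gives $\tilde O(d\sqrt{T/k}+d^2k^3)$. The two bounds agree up to logarithms once $T\ge d^2k^7$.

## 4 Analysis

We prove the four theorems in order.

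### 4.1 Proof of Theorem 1

Each round is optimal for its own weighting of the objectives, and these weightings change over time. The following inequality replaces them by weights that do not depend on the round.

**Lemma 1.** *For $u,v>0$ and $h\ge0$,*
$$v\Big(2-\frac{(v-h)_+}{u}\Big)\le u+h+\min\Big\{h,\frac{h^2}{4u}\Big\}.$$

*Proof.* Let $z=(v-h)_+$. Since $z\ge v-h$, the left side is at most
$$\frac{v(2u+h-v)}u\le\frac{(2u+h)^2}{4u}=u+h+\frac{h^2}{4u}.$$
Since $z\le v\le z+h$, it is also at most $2h+2z-z^2/u\le2h+u$. ∎

Let $u_{t,i}=s_{t,i}(p_t)>0$. The derivative of the objective in Step 3, at $p_t$ and toward any lottery $q'$, is nonpositive. Hence
$$\sum_{i=1}^m\frac{s_{t,i}(q')}{u_{t,i}}\le m\quad\text{for every lottery }q'. \tag{3}$$

Let $e_{t,i}=b_{t,i}-\ell_i$, which is nonnegative because $\bar f_{t,i}\ge f_i$. We claim that
$$\sigma e_{t,i}+\min\Big\{\sigma e_{t,i},\frac{\sigma^2e_{t,i}^2}{4u_{t,i}}\Big\}\le e_{t,i}+\pi_S. \tag{4}$$
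For given floors, $e_{t,i}=0$. For $\sigma\le1/2$, the left side is at most $2\sigma e_{t,i}\le e_{t,i}$.

In the remaining case, let $x^-$ minimize $f_i$. Then $e_{t,i}\le\bar f_{t,i}(x^-)-f_i(x^-)\le c_{t,i}(x^-)$. Applying (3) to $x^-$ and keeping only the $i$-th term gives
$$\eta\,e_{t,i}^2\le s_{t,i}(x^-)\le m\,u_{t,i}.$$
Thus $e_{t,i}^2/(4u_{t,i})\le\pi_S$, and (4) follows.

Now take $S$ and $q$ as in the theorem. Since $f_i(x_t)\ge\ell_i$, we have $0<G_i(S,q)\le Tv_i$, so $v_i>0$. The scores are nonnegative and at least $f_i-b_{t,i}$, which gives $\sigma s_{t,i}(q)\ge(v_i-\sigma e_{t,i})_+$. Multiplying (3) by $\sigma$ and dropping the objectives outside $S$, we obtain
$$\sum_{i\in S}\frac{(v_i-\sigma e_{t,i})_+}{u_{t,i}}\le|S| .$$
Lemma 1 with $h=\sigma e_{t,i}$, together with (4), now yields
$$|S|\le\sum_{i\in S}\Big(2-\frac{(v_i-\sigma e_{t,i})_+}{u_{t,i}}\Big)\le\sum_{i\in S}\frac{u_{t,i}+e_{t,i}+\pi_S}{v_i}. \tag{5}$$

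For both kinds of floors, $\bar f_{t,i}\ge b_{t,i}$. Therefore
$$u_{t,i}+e_{t,i}=\bar f_{t,i}(p_t)+\eta\,c^2_{t,i}(p_t)+U/t^2-\ell_i .$$
Since $G_i(S,q)=T(v_i+\ell_i)-\sum_tf_i(x_t)$, this implies
$$\sum_{t=1}^T(v_i-u_{t,i}-e_{t,i})\ge G_i(S,q)-\mathcal E_i .$$
Summing (5) over $t$ gives
$$\sum_{i\in S}\frac{G_i(S,q)-\mathcal E_i-\pi_ST}{v_i}\le0,$$
which proves (1). ∎

### 4.2 Proof of Theorem 2

We use the following published confidence bound. Its proof involves the rewards only through their conditional means and their range, and applies to any rule for choosing the arms.

**Lemma 2** (Lu et al. [2019], Theorem 1, Corollary 1 and the proof of Theorem 2). *Under Assumptions 1–3, with probability at least $1-\delta/3$, $\|\theta_i-\hat\theta_{t,i}\|_{Z_t}^2\le\gamma_t$ for all $i$ and $t$. Moreover, $\sum_{t\le T}\|x_t\|_{Z_t^{-1}}^2\le4\Lambda_T/\kappa$ always holds.*

We also need a standard concentration inequality.

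**Lemma 3.** *Let $X_t\in[0,B]$ be adapted, with conditional means $\bar X_t$. For fixed $a\in(0,1]$ and $r>0$, with probability at least $1-e^{-r}$,*
$$\sum_{t\le T}\bar X_t\le(1+a)\Big(\sum_{t\le T}X_t+\frac{Br}a\Big).$$

*Proof.* By convexity, the conditional mean of $e^{-aX_t/B}$ is at most $\exp(-(1-e^{-a})\bar X_t/B)$. Markov's inequality for the resulting supermartingale gives
$$(1-e^{-a})\sum_t\bar X_t\le a\sum_tX_t+Br$$
with the stated probability. Finally, $1-e^{-a}\ge a/(1+a)$. ∎

On the event of Lemma 2, the hypothesis of Theorem 1 holds. Since $c_{t,i}\le2Lw_{t,i}$, we also have
$$\sum_{t\le T}\max_ic_{t,i}(x_t)^2\le E. \tag{6}$$

By the Azuma–Hoeffding inequality and a union bound, with probability at least $1-\delta/3$,
$$\sum_{t\le T}\big(\bar f_{t,i}(p_t)-\bar f_{t,i}(x_t)\big)\le U\sqrt{2T\iota}\quad\text{for all }i .$$
By Lemma 3 with $a=1$ and $B=4U^2$, with probability at least $1-\delta/3$,
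$$\sum_{t\le T}c_{t,i}^2(p_t)\le2E+8U^2\iota=2\Gamma\quad\text{for all }i .$$
By (6) and the Cauchy–Schwarz inequality, $\sum_t(\bar f_{t,i}(x_t)-f_i(x_t))\le\sqrt{ET}$. Consequently,
$$\mathcal E_i\le2U+U\sqrt{2T\iota}+\sqrt{ET}+2\eta\Gamma\le3\sqrt{\Gamma T}+2\eta\Gamma .$$
Theorem 1 now gives (2), and parts 1–3 follow by substitution.

It remains to bound $PR(T)$. Inequality (3) is an equality for $q'=p_t$, and hence for every arm in the support of $p_t$. So for each $x'\in\mathcal X$, some $i$ has $s_{t,i}(x')\le s_{t,i}(x_t)$. For that $i$,
$$f_i(x')-f_i(x_t)\le c_{t,i}(x_t)+\eta\,c_{t,i}(x_t)^2 .$$
Summing over $t$ and using (6) gives $PR(T)\le\sqrt{ET}+\eta E$. ∎

### 4.3 Proof of Theorem 3

In a canonical model, $\tau_i\mu_i'$ is the reward variance and $\tau_i^2\mu_i''$ is the third central moment. With $M=2R/\min_i\tau_i$, it follows that on all of $\mathbb R$,
$$|\mu_i''|\le M\mu_i',\qquad \mu_i'/\tau_i\le M^2 . \tag{7}$$
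We run the one-pass estimator of Zhang et al. separately for each objective.

**Lemma 4** (Zhang et al. [2025], Theorem 1, with a union bound over $i$). *Consider a canonical model satisfying Assumptions 1 and 2 and (7). The estimator produces $\hat\theta_{t,i}$ with $\|\hat\theta_{t,i}\|\le D$, and matrices*
$$H_{t,i}=\lambda_iI+\sum_{s<t}a_{s,i}x_sx_s^\top,\qquad a_{s,i}=\frac{\mu_i'(\hat\theta_{s+1,i}^\top x_s)}{\tau_i},\qquad\lambda_i\ge M^2 .$$
*For adaptively chosen arms, with probability at least $1-\delta/3$, $\|\hat\theta_{t,i}-\theta_i\|_{H_{t,i}}\le\beta$ for all $i$ and $t\le T+1$. Here $\beta$ is explicit and $\beta^2=O(d\log(6mT/\delta))$, with a constant polynomial in $D$, $M$ and $\max_iL/\tau_i$.*

We work on this event and use the widths $w_{t,i}(x)=\beta\|x\|_{H_{t,i}^{-1}}$.

The elliptical potential lemma [Abbasi-Yadkori et al., 2011, Lemma 11] gives the following. If $0\le a_t\le\lambda'$ and $H_t=\lambda'I+\sum_{s<t}a_sx_sx_s^\top$, then
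$$\sum_{t\le T}a_t\|x_t\|^2_{H_t^{-1}}\le P:=2d\log(1+T/d). \tag{8}$$

**Warm-up.** Let $a_0=\kappa/\max_i\tau_i$ and $W_t=M^2I+a_0\sum_{s<t}x_sx_s^\top$. While $\max_x\|x\|_{W_t^{-1}}>1/(M\beta)$, we pull a maximizer and update the estimators. By (8), the number of warm-up rounds is
$$T_0\le M^2\beta^2P/a_0=\tilde O(d^2/\kappa).$$
This number is deterministic, and the warm-up adds at most $2UT_0$ to each shortfall.

Algorithm 1 runs in the remaining rounds. We apply Theorem 1 to those rounds, and all sums below range over them. Since $H_{t,i}\succeq W_t$, we have $w_{t,i}\le1/M$ throughout.

**Widths.** Fix $i$, and put $z_t=\theta_i^\top x_t$ and $\nu_t=\tau_i\mu_i'(z_t)$. The confidence interval for $z_t$ lies within $2/M$ of $z_t$. Also,
$$|\hat\theta_{t+1,i}^\top x_t-z_t|\le\beta\|x_t\|_{H_{t+1,i}^{-1}}\le1/M .$$
By (7), $\log\mu_i'$ is $M$-Lipschitz, so
$$c_{t,i}(x_t)\le2e^2\mu_i'(z_t)\,w_{t,i}(x_t),\qquad \mu_i'(z_t)/\tau_i\le e\,a_{t,i}.$$
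Combining these inequalities with (8) gives
$$\sum_t\frac{c_{t,i}(x_t)^2}{\nu_t}\le Q:=4e^5\beta^2P=\tilde O(d^2). \tag{9}$$

**Parts 1 and 2.** Since $\nu_t\le R^2$, (9) gives $\sum_tc_{t,i}(x_t)^2\le R^2Q$. The proof of (2) used (6) only for one objective at a time. Hence (2) holds for the rounds after the warm-up, with $\Gamma$ replaced by $\Gamma'=R^2Q+4U^2\iota$. Taking $\eta=0$ proves part 1, and taking $\eta=\sqrt{mT/(8\Gamma')}$ proves part 2.

**Part 3.** Let $Y_i=\sum_tf_i(x_t)$. Rewards in $[0,R]$ satisfy $\nu_t\le Rf_i(x_t)$. By (9) and the Cauchy–Schwarz inequality,
$$\bar Y_i:=\sum_t\bar f_{t,i}(x_t)\le Y_i+\sqrt{QRY_i}\le2Y_i+QR .$$

Apply Lemma 3 to $\bar f_{t,i}(x_t)\in[0,R]$ with $r=\log(3m(1+\log_2T)/\delta)$, for every $i$ and every $a=2^{-j}$ with integer $0\le j\le\log_2T$. All these bounds hold together with probability at least $1-\delta/3$. Since $\bar Y_i\le RT$, some such $a$ is within a factor of two of $\min\{1,\sqrt{Rr/\bar Y_i}\}$. Therefore
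$$\sum_t\bar f_{t,i}(p_t)\le\bar Y_i+O\big(\sqrt{Rr\bar Y_i}+Rr\big).$$
It follows that $\mathcal E_i\le A\sqrt{Y_i}+B$ for some $A,B=\tilde O(d)$ independent of $i$.

Suppose that all members of $S$ have positive shortfall against $q$ in these rounds. Then $Y_i\le T(v_i+\ell_i)$ for each $i\in S$. By the Cauchy–Schwarz inequality and $v_i\le\sigma\max_xf_i(x)$,
$$\frac{\sum_{i\in S}v_i^{-1/2}}{\sum_{i\in S}v_i^{-1}}\le\Big(\frac{|S|}{\sum_{i\in S}v_i^{-1}}\Big)^{1/2}\le\sqrt{\sigma\,\mathrm{HM}_S}.$$
Thus (1) bounds the smallest shortfall by
$$A\sqrt{\sigma\,\mathrm{HM}_S\,T}+A\sqrt{T\max_{i\in S}\ell_i}+B .$$
Adding $2UT_0$ completes the proof. ∎

### 4.4 Proof of Theorem 4

We adapt the standard hypercube argument for linear bandits [Lattimore and Szepesvári, 2020, Chapter 24] to $k$ competing groups of objectives.

**Instances.** Let $\mu$ be the logistic function, and set
$$n=d-k-1\ge d/2,\qquad\epsilon=n\sqrt{k/T}\le1,\qquad a=1+\log(1000k).$$
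The arms are $(1,\mathbf e_l,\xi/\sqrt n)/\sqrt3$, where $\mathbf e_l$ is a standard basis vector of $\mathbb R^k$ and $\xi\in\{\pm1\}^n$. We call $l$ the arm's *region*.

Split the objectives into $k$ equal groups. Members of a group receive the same Bernoulli reward, and different groups are independent given the arm. Group $j$ has coefficient
$$\sqrt3\,\big(-a,\ a\mathbf e_j,\ \epsilon\omega_j/\sqrt n\big),\qquad\omega_j\in\{\pm1\}^n .$$
Its mean reward is $\mu(-a\mathbf 1\{l\ne j\}+\epsilon\,\omega_j^\top\xi/n)$. We may take $D=3a$, so $\kappa=\Omega(k^{-3})$.

The exact floor is $\ell=\mu(-a-\epsilon)$ for $k\ge2$, and $\ell=\mu(-\epsilon)$ for $k=1$. We will use that $1/6\le\mu'\le1/4$ on $[-1,1]$, and that $\mu'\le\mu\le1/(1000k)$ on $(-\infty,1-a]$.

**Reduction to sign errors.** The core regret of group $j$ is
$$C_j=T\Big(\frac{\mu(\epsilon)}k+\Big(1-\frac1k\Big)\ell\Big)-\sum_tf_j(x_t),$$
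where $f_j$ is the group's mean reward. Let $\rho_t$ be the fraction of coordinates in which $\xi_t$ differs from $\omega_{l_t}$. The slope bounds give
$$\sum_{j=1}^kC_j\ge\frac\epsilon3\sum_t\rho_t-\frac{\epsilon T}{500}. \tag{10}$$

Let $N=\lfloor T/(2k)\rfloor\ge T/(4k)$. Let $V$ be the sum of $\rho_t$ over the first $N$ pulls in each region, where a pull that never occurs counts as $1$. Then $V\le T/2$, and
$$\max_jC_j\ge\frac1k\Big(\frac{\epsilon V}3-\frac{\epsilon T}{500}\Big). \tag{11}$$
If every region has at least $N$ pulls, this follows from (10). If region $j$ has fewer, then $C_j\ge\frac Tk(\frac14-\frac1{1000})\ge\frac T{6k}$, which also implies (11).

**Information.** Fix $j$ and a coordinate $r$, and consider two instances that differ only in $\omega_j^r$. Stop the history at the $N$-th pull in region $j$, or at time $T$ if that comes first.

The divergence between Bernoulli laws with natural parameters $z$ and $z'$ is at most $\frac12(z-z')^2\sup_{[z,z']}\mu'$. By the chain rule, the divergence between the stopped histories is at most
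$$\frac12\Big(\frac{2\epsilon}n\Big)^2\Big(\frac N4+\frac T{1000k}\Big)\le\frac12 .$$
By Pinsker's inequality, their total variation distance is at most $1/2$.

Let $NF$ be the number of the first $N$ pulls in region $j$ that have $\xi^r=1$. Count missing pulls as errors. Coordinate $r$ then has $N(1-F)$ errors when $\omega_j^r=1$, and at least $NF$ errors when $\omega_j^r=-1$. Since $F\in[0,1]$, the two expected error counts sum to at least $N/2$.

Averaging over uniformly random signs gives $\mathbb EV\ge kN/4\ge T/16$. By (11), some instance has
$$\mathbb E\max_jC_j\ge\frac{\epsilon T}k\Big(\frac1{48}-\frac1{500}\Big)\ge\frac n{60}\sqrt{\frac Tk}\ge\frac d{120}\sqrt{\frac Tk}.\qquad∎$$

## 5 Conclusion and Future Work

With known floors, the $\tilde O(d\sqrt T)$ Pareto regret bound of Lu et al. extends to the cumulative claims of every coalition of objectives. With exact floors, the rate remains optimal up to logarithms for each fixed $m$. We do not know whether the factor $\sqrt m$ for coalitions larger than $m/2$ is necessary. Our proofs use a fixed arm set, and changing arm sets are left open.
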